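\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\paragraph#1{\subsubsection*{#1}}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}

\title[A Short Proof of Approximate Recovery from Pooled Data]{A Short Proof of Approximate Recovery from Pooled Data on Doubly Regular Pooling Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The pooled data problem asks for the hidden bits of $n$ agents, given only noisy sums of these bits over pools of agents.
Hahn-Klimroth, Kaaser and Rau gave an explicit number of queries with which a thresholding algorithm recovers the bits approximately on a doubly regular random design.

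We give a short, self-contained proof of their theorem, with the same threshold and the same number of queries, over their whole range of parameters.
One product inequality handles the design and the noise together.
The proof needs neither the distribution of the scores nor any estimate on multi-edges, and its only probabilistic tool is Markov's inequality.
As in the original analysis, the threshold is applied to centered scores.
The original statement omits the centering, so we specify it and show that it cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}

An instance of the \emph{pooled data problem} consists of agents $x_1,\dots,x_n$ and an unknown \emph{ground truth} $\sigma\in\{0,1\}^n$, whose entries equal one independently with probability $p$.
A \emph{query} reads the bits of several agents, possibly with errors, and reveals only the sum of what it has read.
In \emph{approximate recovery}, one wants to compute from few queries an estimate of $\sigma$ whose number of wrong entries is small compared with $k=\|\sigma\|_1$.
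This paper gives a simpler proof of the guarantee of Hahn-Klimroth, Kaaser and Rau \cite[Theorem~2.3]{HKR} for this task.

\subsection{Background}
All queries are chosen in advance.
In a \emph{doubly regular} design they have equal size, and all agents are read equally often, up to rounding.
The decoder adds up the results of the queries of each agent and compares this \emph{score}, after centering, with a threshold.
Three features complicate the analysis: regularity makes the queries dependent, an agent may occur several times in one query, and every reading is noisy.

\subsection{Related Work}
Classical lower and upper bounds on the number of noiseless queries are due to Djackov \cite{Dja} and to Grebinski and Kucherov \cite{GK}.
Scarlett and Cevher \cite{SC} proved lower bounds that allow for noise and for approximate recovery.
For $k=n^\theta$ and no noise, Hahn-Klimroth and M\"uller \cite{HM} decode efficiently from $O(k)$ queries.

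The score-based decoder was analyzed for exact recovery by Gebhard, Hahn-Klimroth, Kaaser and Loick \cite{GHKL}, and under noise by Hahn-Klimroth and Kaaser \cite{HK}.
In both papers the queries choose their agents independently.
Approximate recovery on the doubly regular design is the subject of \cite{HKR}.

Among later papers, Tan, Pascual Cobo, Scarlett and Venkataramanan \cite{TPSV} analyze a different decoder, approximate message passing.
Li, Sangwan, Li and Mazumdar \cite{LSLM} give a short analysis of a score-based decoder, but for exact recovery with known $k$, on a design with independent entries, and with other constants.
We know of no proof of the theorem of \cite{HKR} other than the original one.

\subsection{Our contribution}
We keep the plan of \cite{HKR}: bound the tails of one score, then apply Markov's inequality to the number of errors.
We remove three parts of its execution.
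\begin{itemize}
\item \emph{Multi-edges.} The original proof shows that the number of distinct queries of every agent is concentrated \cite[Lemma~4.1]{HKR}. We only use that it is at most the agent's degree.
\item \emph{The law of the score.} The original proof derives this law without noise, passes to a four-type hypergeometric law under noise, and invokes negative association and a Chernoff bound for dependent variables \cite[Lemmas~4.2--4.4]{HKR}. We multiply out one product (Lemma~\ref{lem:tail}).
\item \emph{The optimization of the threshold.} The bound on the number of queries is a perfect square, and the threshold is verified by factoring two differences of squares.
\end{itemize}
Our argument also accounts for all error terms.
In \cite[Section~4.3]{HKR}, a factor $1+o(1)$ is dropped from an exponent larger than $\ln(1/p)$, which needs justification when $p\to0$.
We obtain the stated number of queries without such a factor.

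The tools are classical.
Conditioning on the edges of a single agent comes from \cite{GHKL}.
The product inequality \eqref{eq:product} is a special case of Hoeffding's comparison of sampling with and without replacement \cite[Theorem~4]{Hoe}.
We prove it by the expansion argument of Chv\'atal \cite{Chv} and of Panconesi and Srinivasan \cite{PS}.
The step from there to a tail bound is the usual proof of Bernstein's inequality \cite[Chapter~2]{BLM}.

One point of the statement needs care.
The pseudocode in \cite{HKR} thresholds the raw score, and read in this way the theorem is false.
The analysis in \cite[Sections~4.2 and~4.3]{HKR} first subtracts the expected contribution of the other agents, and this is the version we prove.
We compute the subtracted term from the query results, so that $k$ need not be known.
Proposition~\ref{prop:centering} treats the other ways of reading that expectation.

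\paragraph{Outline.}
Section~\ref{sec:model} states the model and the theorem.
Section~\ref{sec:analysis} contains the entire proof.
Section~\ref{sec:discussion} discusses the centering and two by-products.

\section{Model and Contribution}\label{sec:model}

We assume $np\to\infty$, which includes the range $p=\omega(n^{-1}\ln n)$ of \cite{HKR}.
There are $m$ queries with $\Gamma$ \emph{slots} each.
As in \cite{HKR}, for some constant $\gamma>0$,
\begin{equation}\label{eq:range}
 n^{\gamma}\sqrt{\frac{n}{mp}}\le\Gamma\le n^{1-\gamma}.
\end{equation}
Put $M=m\Gamma$ and $\Delta=M/n$.
Agent $x_i$ owns $\Delta_i\in\{\lfloor\Delta\rfloor,\lceil\Delta\rceil\}$ \emph{half-edges}, where the $\Delta_i$ are fixed and sum to $M$.
The \emph{almost $(\Gamma,\Delta)$-doubly regular design} matches the half-edges to the slots uniformly at random, independently of $\sigma$.
Let $\Delta_i^\star\le\Delta_i$ be the number of distinct queries containing $x_i$.
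In these queries, the other agents occupy
\[
 n_i=\Gamma\Delta_i^\star-\Delta_i\le\Gamma\Delta_i
\]
slots.
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

\subsection{Thresholding Algorithm}
Given the design, the query results $\hat\sigma_1,\dots,\hat\sigma_m$ and a threshold $T$, the algorithm has two steps.
\begin{enumerate}
\item[I.] Compute the scores and the overall fraction of readings equal to one,
\[
 \psi_i=\sum_{j\,:\,\text{query $j$ contains }x_i}\hat\sigma_j
 \qquad\text{and}\qquad
 \hat q=\frac1M\sum_{j=1}^m\hat\sigma_j .
\]
\item[II.] Output $\tilde\sigma_i=1$ if the \emph{centered score} $\psi_i-n_i\hat q$ exceeds $T$, and $\tilde\sigma_i=0$ otherwise.
\end{enumerate}

\subsection{Formal Results}
The noise model and the recovery criterion are those of \cite{HKR}.

\begin{definition}[Noisy channel]
Each half-edge of an agent with bit $b$ is read as one with probability $s_b=S(b,1)$ and as zero otherwise, independently of the other half-edges and of the design.
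The result of a query is the sum of the readings in its slots.
The channel matrix $S$ is fixed, and $d=s_1-s_0>0$.
\end{definition}

\begin{definition}[$\eps$-recovery]
An estimate $\tilde\sigma$ achieves $\eps$-recovery if it differs from $\sigma$ in at most $2\eps k$ entries.
\end{definition}

Write $q=s_0+dp$ for the prior probability of reading a one.
Fix $\eps,\delta>0$ with $\eps\delta<2$, so that $\ln(2/(\eps\delta))$ is positive.
Implied constants may depend on $S$, $\gamma$, $\eps$ and $\delta$.

\begin{theorem}[{\cite[Theorem~2.3]{HKR}, with explicit centering}]\label{thm:main}
Let
\[
 L=\frac{d^2}{2nq}
 \qquad\text{and}\qquad
 T^\star=\Delta s_1-\left(\frac12-\frac{\ln(1/p)}{2Lm}\right)\Delta d .
\]
If
\begin{equation}\label{eq:m}
 m>\frac1L\left(\ln\frac1p+2\ln\frac{2}{\eps\delta}
 +2\sqrt{\ln\frac{2}{\eps\delta}\,\ln\frac{2}{\eps\delta p}}\right),
\end{equation}
then the algorithm with threshold $T^\star$ achieves $\eps$-recovery on the almost $(\Gamma,\Delta)$-doubly regular design with probability at least $1-\delta-o(1)$.
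\end{theorem}

\section{Formal Analysis}\label{sec:analysis}

We first check that $\hat q$ is accurate.
Next we show that each score is close to a mean that reveals the agent's bit.
Finally we count the exceptions.

\subsection{Properties of the Pooling Scheme}
Put $y=\sqrt{Lm}$ and $\lambda=\ln(2/(\eps\delta))$.
Hypothesis \eqref{eq:m} and the definition of $L$ become
\begin{equation}\label{eq:y}
 y>\sqrt{\lambda}+\sqrt{\lambda+\ln(1/p)}
 \qquad\text{and}\qquad
 \sqrt{2\Gamma\Delta q}=\frac{d\Delta}{y}.
\end{equation}
As $q\ge dp$, the lower bound in \eqref{eq:range} gives $\Gamma\Delta q=\Gamma^2mq/n\ge dn^{2\gamma}$.
Hence $y=\Omega(1)$ and $\Delta=\Omega(n^\gamma)$.
In particular, $\Delta_i/M\le2/n$ for large $n$.

Given $\sigma$, a uniformly random half-edge is read as one with probability
\[
 Q=\frac1M\sum_{j=1}^n\Delta_js_{\sigma_j}.
\]
Since the hidden bits are independent,
\begin{equation}\label{eq:var}
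 \E Q=q
 \qquad\text{and}\qquad
 \Var Q\le d^2p\sum_{j=1}^n\frac{\Delta_j^2}{M^2}\le\frac{2d^2p}{n}\le\frac{2q}{n}.
\end{equation}

\begin{lemma}\label{lem:global}
W.h.p., $\Gamma|\hat q-Q|\le n^{-\gamma/3}$ and $\sqrt{\Gamma Q}\le\sqrt{\Gamma q}+1$.
\end{lemma}

\begin{proof}
Every half-edge is read exactly once, whatever the matching.
So, given $\sigma$, the total $M\hat q$ is a sum of independent bits, with mean $MQ$ and variance at most $MQ$.
Moreover, $|\sqrt Q-\sqrt q|\le|Q-q|/\sqrt q$.
With \eqref{eq:var}, these two facts give
\[
 \E\big[\Gamma^2(\hat q-Q)^2\big]\le\frac{\Gamma^2q}{M}=\frac{d^2}{2y^2}\cdot\frac{\Gamma}{n}
 \qquad\text{and}\qquad
 \E\big[\Gamma(\sqrt Q-\sqrt q)^2\big]\le\frac{2\Gamma}{n}.
\]
Both bounds are $O(n^{-\gamma})$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Differences Based on the Hidden Bit}
Let $\cF_i$ record $\sigma$ and the slots occupied by $x_i$.
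Among the half-edges of the other agents, let $\rho_i$ be the fraction whose owner has bit one.
Define
\[
 Q_i=s_0+d\rho_i
 \qquad\text{and}\qquad
 \mu_i=\Delta_is_{\sigma_i}+n_iQ_i .
\]
These quantities are determined by $\cF_i$.

\begin{lemma}\label{lem:tail}
For every $u>0$ and either choice of sign,
\[
 \Pr\Big(\pm(\psi_i-\mu_i)\ge\sqrt{2\mu_iu}+u\;\Big|\;\cF_i\Big)\le e^{-u}.
\]
\end{lemma}

\begin{proof}
Condition on $\cF_i$ throughout.
The $n_i$ remaining slots in the queries of $x_i$ are filled by drawing half-edges of the other agents without replacement.
Let $I_1,\dots,I_{n_i}$ be the hidden bits of their owners.
Any $r$ given draws are all ones with probability at most $\rho_i^r$, because removing ones cannot raise the proportion of ones.
Likewise, they are all zeros with probability at most $(1-\rho_i)^r$.
It follows that, for all $w_0,w_1>0$,
\begin{equation}\label{eq:product}
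 \E\prod_{j=1}^{n_i}w_{I_j}\le\big((1-\rho_i)w_0+\rho_iw_1\big)^{n_i}.
\end{equation}
Indeed, if $w_1\ge w_0$, write $w_{I_j}=w_0+(w_1-w_0)I_j$ and multiply out.
All coefficients are nonnegative, so replacing every $I_j$ by $\rho_i$ gives an upper bound on the expectation.
If $w_1<w_0$, exchange the roles of zeros and ones.

For real $t$, take $w_b=1+s_b(e^t-1)$, the moment generating function of one reading of the bit $b$.
Averaging first over the noise, and then using \eqref{eq:product} and $1+z\le e^z$, we get
\[
 \E e^{t\psi_i}
 =w_{\sigma_i}^{\Delta_i}\,\E\prod_{j=1}^{n_i}w_{I_j}
 \le w_{\sigma_i}^{\Delta_i}\big(1+Q_i(e^t-1)\big)^{n_i}
 \le\exp\big(\mu_i(e^t-1)\big).
\]
If $\mu_i=0$, then $\psi_i=0$ almost surely and we are done.
Otherwise let $t=\sqrt{2u}/(\sqrt{\mu_i}+\sqrt{2u})$, which lies in $(0,1)$.
Since $e^{\pm t}-1\mp t\le t^2/(2(1-t))$, Markov's inequality for $e^{\pm t(\psi_i-\mu_i)}$ bounds the probability in question by
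\[
 \exp\left(\frac{\mu_it^2}{2(1-t)}-t\big(\sqrt{2\mu_iu}+u\big)\right)
 =\exp\left(-t\Big(\tfrac12\sqrt{2\mu_iu}+u\Big)\right)=e^{-u}.\qedhere
\]
\end{proof}

The next lemma is deterministic. It compares these means and deviations with the gap $d\Delta$ between the two kinds of agents.

\begin{lemma}\label{lem:scale}
On the event of Lemma~\ref{lem:global}, uniformly in $i$ and for $0<u=O(\ln n)$,
\[
 \frac{\mu_i-n_i\hat q-\Delta s_0}{d\Delta}=\sigma_i+O(n^{-\gamma/3})
 \qquad\text{and}\qquad
 \frac{\sqrt{2\mu_iu}+u}{d\Delta}\le\frac{\sqrt u}{y}+O(n^{-\gamma/3}).
\]
\end{lemma}

\begin{proof}
We have $Q=(1-\Delta_i/M)Q_i+(\Delta_i/M)s_{\sigma_i}$, so $|Q_i-Q|\le2/n$.
As $n_i\le\Gamma\Delta_i$,
\[
 |\mu_i-n_i\hat q-\Delta s_{\sigma_i}|
 \le1+\Delta_i\big(2\Gamma/n+\Gamma|\hat q-Q|\big)=O(\Delta n^{-\gamma/3}),
\]
which is the first claim.
Similarly, $\mu_i\le\Delta_i(\Gamma Q+3)\le(\Delta+1)(\sqrt{\Gamma q}+2)^2$.
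By \eqref{eq:y}, this gives $\sqrt{2\mu_i}\le d\Delta/y+O(\sqrt\Delta)$.
The second claim follows because $u/\Delta=O(n^{-\gamma}\ln n)$.
\end{proof}

\subsection{Thresholding the Score}\label{sec:threshold}

\paragraph{Outline.}
We call an agent an outlier if its score deviates too far in the misleading direction.
We show that there are few outliers, and that all other agents are classified correctly.

\paragraph{Formal derivation.}
Fix a constant $u_1>0$ with $\lambda-\ln2\le u_1<\lambda$, and put $u_0=u_1+\ln(1/p)=O(\ln n)$.
An agent $x_i$ with bit $b$ is an \emph{outlier} if
\[
 (-1)^b(\psi_i-\mu_i)\ge\sqrt{2\mu_iu_b}+u_b .
\]
By Lemma~\ref{lem:tail}, the number $W$ of outliers satisfies
\[
 \E W\le ne^{-u_0}+npe^{-u_1}=2npe^{-u_1}.
\]
Since $\Var k\le np$ and $np\to\infty$, we have $k\ge(1-o(1))np$ w.h.p.
Markov's inequality therefore gives
\begin{equation}\label{eq:W}
 \Pr(W>2\eps k)\le e^{-u_1}/\eps+o(1)\le\delta+o(1).
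\end{equation}

Now assume the event of Lemma~\ref{lem:global}, and put
\[
 Z_i=\frac{\psi_i-n_i\hat q-\Delta s_0}{d\Delta},
 \qquad
 \beta_b=\frac{\sqrt{u_b}}{y},
 \qquad
 \alpha=\frac12+\frac{\ln(1/p)}{2Lm}=\frac{1+\beta_0^2-\beta_1^2}{2}.
\]
Since $T^\star=\Delta s_0+\alpha d\Delta$, the algorithm outputs $\tilde\sigma_i=1$ exactly when $Z_i>\alpha$.
By Lemma~\ref{lem:scale}, every agent that is not an outlier satisfies
\begin{equation}\label{eq:Z}
 Z_i\le\beta_0+O(n^{-\gamma/3})\ \text{ if }\sigma_i=0,
 \qquad
 Z_i\ge1-\beta_1-O(n^{-\gamma/3})\ \text{ if }\sigma_i=1.
\end{equation}
Let $h=1-\beta_0-\beta_1$.
By \eqref{eq:y}, $y$ exceeds $\sqrt{u_0}+\sqrt{u_1}$ by at least the positive constant $c=\sqrt\lambda-\sqrt{u_1}$.
Hence $h\ge c/(c+\sqrt{u_0}+\sqrt{u_1})=\Omega(1/\sqrt{\ln n})$.
Finally,
\[
 \alpha-\beta_0=\frac{(1-\beta_0)^2-\beta_1^2}{2}\ge\frac{h^2}{2}
 \qquad\text{and}\qquad
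 1-\beta_1-\alpha=\frac{(1-\beta_1)^2-\beta_0^2}{2}\ge\frac{h^2}{2}.
\]
Both margins are $\Omega(1/\ln n)$, so for large $n$ they exceed the error terms in \eqref{eq:Z}.
Thus w.h.p.\ only outliers can be misclassified, and Theorem~\ref{thm:main} follows from \eqref{eq:W}.\qed

\section{Discussion and Conclusion}\label{sec:discussion}

The analysis in \cite{HKR} centers a score by the expected contribution of the other agents.
It takes this expectation at times given $\sigma$, at times given $k$, and at times under the prior.
These readings correspond to replacing $\hat q$ by $Q_i$, by $s_0+dk/n$ and by $q$.
Our proof covers the first two in full and the third for pools that are not too large.
For large pools the third reading is false, as is the version without centering.
None of this is needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:centering}
Replace $\hat q$ in the algorithm by $r$.
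\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} remains true for $r=Q_i$ and for $r=s_0+dk/n$. It remains true for $r=q$ if $\Gamma=o(\sqrt{n/p}/\ln n)$.
\item[(b)] Let $S$ be the identity, $p=1/2$, $\eps=\delta=\gamma=1/4$ and $\Gamma=\lfloor n^{3/4}\rfloor$, and let $m$ be the least integer satisfying \eqref{eq:m}. Then for $r=0$ and for $r=q$, the algorithm with threshold $T^\star$ w.h.p.\ fails to achieve $\eps$-recovery.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The margins in Section~\ref{sec:threshold} are $\Omega(1/\ln n)$.
So the proof only needs that w.h.p.\ $\Gamma|r-Q|=o(1/\ln n)$, uniformly in $i$.
For $r=Q_i$, this follows from $|Q_i-Q|\le2/n$.
For $r=q$, it follows from $\Gamma^2\Var Q\le2\Gamma^2p/n$.
For $r=s_0+dk/n$, we have
\[
 Q-r=\frac dM\sum_{j=1}^n(\Delta_j-\Delta)(\sigma_j-p),
 \qquad\text{so}\qquad
 \E\big[\Gamma^2(Q-r)^2\big]\le\frac{np}{m^2}.
\]
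This is $O(n^{-\gamma})$, because $m=y^2/L=\Omega(np)$ and $m\ge\Delta=\Omega(n^\gamma)$.

(b) Here $m=\Theta(n)$, so \eqref{eq:range} holds for large $n$ and $\Delta=\Theta(\Gamma)$. Also $0<T^\star<\Delta$.
Each of the following holds w.h.p., uniformly in $i$.
\begin{itemize}
\item $n_i\ge\Gamma\Delta/2$. Two given half-edges share a query with probability at most $1/m$, so $\E[\Delta_i-\Delta_i^\star]\le\Delta_i^2/m=o(\Delta)$.
\item $\psi_i=n_iQ+O(\Delta\sqrt{\ln n})$. This is Lemma~\ref{lem:tail} with $u=\ln n$, since $\mu_i=n_iQ+O(\Delta)$ and $\mu_i=O(\Delta^2)$.
\item $|Q-r|\ge n^{-2/3}$. Indeed, $r\in\{0,1/2\}$, and $Q$ averages independent fair bits with weights $(1+o(1))/n$. By the central limit theorem, $2\sqrt n\,(Q-1/2)$ is asymptotically standard normal.
\end{itemize}
When all three hold, $n_i|Q-r|=\Omega(\Delta n^{1/12})$, and so $\tilde\sigma_i=1$ if and only if $Q>r$.
This condition does not depend on $i$.
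By Markov's inequality, w.h.p.\ all but $o(n)$ agents receive the same estimate.
There are then $(1/2+o(1))n$ errors, whereas $2\eps k=(1/4+o(1))n$.
\end{proof}

Other choices of $u_1$ give two further results for the same algorithm and threshold.
First, $u_1$ may be arbitrarily close to $\lambda$ in \eqref{eq:W}, so the failure probability in Theorem~\ref{thm:main} is at most $\delta/2+o(1)$.
Second, suppose that $Lm\ge(1+\eta)(\sqrt{\ln(np)}+\sqrt{\ln n})^2$ for a constant $\eta>0$.
Then $u_1=\ln(np\ln n)$ gives $h=\Omega(1)$ and $\E W\le2/\ln n$, so recovery is exact w.h.p.

\paragraph{Summary.}
The guarantee of \cite{HKR} rests on two simple features of the doubly regular design.
The other slots in an agent's queries are filled without replacement, which gives the tail bound.
Every half-edge is read exactly once, which gives the centering.
The first feature is lost if the design is conditioned to have no multi-edges.
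Since such designs performed better in the simulations of \cite{HKR}, it would be interesting to find an equally short proof for them.

\end{document}
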